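# What Skew Is Worth When Estimating Norms of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cormode and Muthukrishnan showed that the $L_2$ norm of a Zipf stream with parameter $z>1/2$ can be estimated in $o(1/\varepsilon^2)$ space. We ask how much a given rank–frequency curve helps with a given norm, and answer with a formula. Let $a_1^*\ge a_2^*\ge\cdots$ be the sorted absolute counts, $T_m$ their $L_2$ norm beyond rank $m$, and $g$ the gradient at $a^*$ of any symmetric norm. For streams of insertions and deletions with polynomially bounded counts, one pass and $\tilde O(k)$ bits suffice to estimate the norm to within

$$\sum_i g_i\min\Big\{a_i^*,\ \frac{T_{\max(i,k)}}{\sqrt{ik}}\Big\}.$$

Up to logarithmic factors, no one-pass algorithm does better on all streams whose curve agrees with $a^*$ to within constant factors in rank and count. This lower bound allows negative counts and needs a universe five times the size of the support.

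The formula determines, up to logarithmic factors, the space needed for each $L_p$ norm on streams that are Zipf up to constant factors. This holds for $\varepsilon$ between a small inverse power of the support size and an inverse polylogarithm, and for $p>1$ it holds with non-negative counts. There are five regimes. For $L_2$ and $z\ge1/2$ the answer is $\tilde\Theta(\varepsilon^{-1/z})$.

**Keywords:** data streams, Zipf distribution, symmetric norms, frequency moments, lower bounds.

## 1 Introduction

Word counts, network flows and web requests tend to have a few very large frequencies followed by a long decaying tail. Cormode and Muthukrishnan [9] built this into the analysis of sketches. For Zipf data with parameter $z>1$ they showed that point queries cost about $\varepsilon^{-1/z}$ space. For the $L_2$ norm they gave the upper bounds $\varepsilon^{-4/(1+2z)}$ when $1/2<z\le1$, and $\varepsilon^{-2/(1+z)}$ when $z>1$.

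These exponents come from separate arguments, and only the first has a matching lower bound. So it is natural to ask: *given the rank–frequency curve of a stream, a norm, and a space budget, what accuracy can be achieved?* We answer this for every curve and every symmetric norm. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of the universe size $n$. Our contributions are as follows.

1. We define the *resolution* of a stream at rank $i$, for budget $k$, as
$$d_i=\min\{a_i^*,\ T_{\max(i,k)}/\sqrt{ik}\}.$$
We give a linear sketch of $\tilde O(k)$ bits that estimates each symmetric norm with error at most $\sum_ig_id_i$ (Theorem 5.1).

   A point query with this budget has error $T_k/\sqrt k$. Thus a norm can be estimated as if the $i$th largest count were known at least $\sqrt i$ times more accurately than a point query reveals it.

2. We prove a matching lower bound at each curve and for each norm (Theorem 5.2). It applies to all one-pass algorithms for signed counts, even those promised the curve up to constant factors. It requires that the curve use at most a fifth of the universe.

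3. We determine the space needed to estimate $L_p$ within a factor $1\pm\varepsilon$ on streams with about $U$ distinct items that are Zipf up to constant factors (Theorem 6.1). For fixed $p\ge1$, $z\ge0$ and $U^{-c}\le\varepsilon\le\log^{-C}n$, it is given by Table 1 up to logarithmic factors. For $p>1$ the table also holds for non-negative counts, the model of [9].

| Regime | Conditions | Space |
|---|---|---|
| I | $(p-1)z\le\frac12$ and $pz\le1$ | $\varepsilon^{-2}$ |
| II | $(p-1)z\le\frac12$ and $pz>1$ | $\varepsilon^{-2/(2pz-1)}$ |
| III | $(p-1)z>\frac12$ and $z\ge\frac12$ | $\varepsilon^{-1/z}$ |
| IV | $(p-1)z>\frac12$ and $pz<1$ | $\varepsilon^{-(1-2z)/(1-pz)}$ |
| V | $pz\ge1$ and $z<\frac12$ | $U^{1-2z}\varepsilon^{-2}$ |

*Table 1: One-pass space for $L_p$ on Zipf streams.*

For $p=2$ this improves the exponents of [9] at every $z>1/2$. The table also shows that the benefit of skew is not monotone. For $p>2$, as $z$ grows from zero, the problem passes through regimes I, IV, V and III, so it becomes much harder before it becomes easier. In regime IV the exponent of $1/\varepsilon$ takes every value above 2, although there is no polynomial dependence on $U$.

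### 1.1 Map

Section 2 fixes the model and Section 3 describes the sketch. Section 4 covers skew and earlier work. The general upper and lower bounds are in Section 5, and Section 6 derives Table 1 from them.

## 2 Model and Queries

A vector $a\in\mathbb Z^n$ starts at zero, and an update $(i,c)$ adds the integer $c$ to $a_i$. Counts may be negative unless we say otherwise. They stay bounded in magnitude by $n^{O(1)}$, so a counter takes $O(\log n)$ bits. We assume $n$ is large and put $\Lambda=1+\ln n$.

Let $a^*$ list the values $|a_i|$ in non-increasing order, and set

$$S_r=\sum_{i\le r}a_i^*,\qquad T_m=\Big(\sum_{i>m}(a_i^*)^2\Big)^{1/2},\qquad \sigma(m)=T_m/\sqrt m .$$

For an integer budget $k\ge2$ define

$$\theta_i=\frac{T_{\max(i,k)}}{\sqrt{ik}},\qquad d_i=\min\{a_i^*,\theta_i\},\qquad D_r=\sum_{i\le r}d_i .$$

The sequence $d$ is non-increasing. We consider two kinds of query.

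- **Top-$r$ sum.** Given $r$, estimate $S_r$.
- **Symmetric norm.** Given a norm $N$ that is invariant under permutations and sign changes of the coordinates, estimate $N(a)$.

A *gradient* of $N$ at $a$ is a vector $g_1\ge\dots\ge g_n\ge0$ with $\langle g,a^*\rangle=N(a)$ and $\langle g,x\rangle\le N(x)$ for all $x$. One always exists: take a norming functional of $a^*$ and sort its absolute values. For $L_p$ we can take $g_i=(a_i^*/\|a\|_p)^{p-1}$. We write

$$\Delta_k(N,a)=\langle g,d\rangle .$$

If there are several gradients, our theorems hold for each of them.

## 3 The Sketch

We use two standard components.

**FACT 3.1** (Count sketch [7]). *For any $W$, a linear sketch of $x\in\mathbb Z^n$ with $O(W\log n)$ counters estimates every entry to within $T_W(x)/\sqrt W$, with probability $1-n^{-2}$.*

**FACT 3.2** (AMS sketch [3]). *A linear sketch with $O(1)$ counters returns a number in $[\|x\|_2^2/2,\ \|x\|_2^2]$ with probability $15/16$.*

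We also need to measure tails. The next lemma is a form of the tail estimator of Nakos and Song [18]. Let $C_0=2048$.

**LEMMA 3.1.** *If $m$ is a power of two, a linear sketch with $O(\log n)$ counters returns a number between $\sigma(C_0m)$ and $\sigma(m)$ with probability $1-n^{-3}$.*

*Proof.* Sample the items pairwise independently at rate $\alpha=1/(32m)$, and let $F$ be the sum of squares of the sampled counts. By Markov's inequality, except with probability $1/16$, none of the $m$ largest items is sampled and $F\le32\alpha T_m^2=\sigma(m)^2$.

For the other direction let $m'=C_0m$. We may assume $T_{m'}>0$. Put $u_i=\min\{|a_i|,a^*_{m'}\}^2$ and $G=\sum_iu_i$, so that $G\ge T_{m'}^2$ and $G\ge m'\max_iu_i$. The sampled sum of the $u_i$ has mean $\alpha G$ and variance at most $\alpha G^2/m'$. Hence $F\ge\alpha G/2\ge32\sigma(m')^2$, except with probability $4/(\alpha m')=1/16$.

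Estimate $F$ by Fact 3.2, take the square root, and return the median of $O(\log n)$ repetitions. □

Let $J=\lceil\log_2n\rceil$. Let $w$ be the least power of two that is at least $160C_0Jk$, and put $m_j=2^jw$ and $W=32(J+1)C_0w$. The summary has two parts.

- For each $0\le j\le J$, it keeps the sketch of Lemma 3.1 with $m=m_j$. Call its output $\sigma_j$.
- It keeps an odd number $\Theta(\log n)$ of independent *towers*. A tower has independent sign functions $\xi_1,\dots,\xi_J:[n]\to\{\pm1\}$, each pairwise independent. These define $I_0=[n]$ and $I_j=\{i\in I_{j-1}:\xi_j(i)=1\}$. Level $j$ of the tower is an independent Count sketch, with parameter $W$, of $a$ restricted to $I_j$.

In total there are $O(k\log^5n)$ counters, and the hash functions fit within the same space.

**Update and Query Procedure.** An update is passed to every component that samples its item. At query time, let $\tilde a_{ij}$ be the estimate of $a_i$ from level $j$ of a tower. For $i\in I_j$ set

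$$y_{ij}=\max\Big\{0,\ \max_{l\le j}\big(|\tilde a_{il}|-\sigma_l\big)\Big\},\qquad y_{i,-1}=0 .$$

These are meant to be increasingly accurate lower bounds on $|a_i|$. For each integer $t$ between zero and the bound on the counts, put

$$Z_i(t)=\sum_{j:\,i\in I_j}2^j\big[(y_{ij}-t)_+-(y_{i,j-1}-t)_+\big].$$

Note that $Z_i(t)\ge0$. Let $Z(t)$ be the median over the towers of $\sum_iZ_i(t)$, and define

$$\tilde S_r=\min_t\,\{rt+Z(t)\},\qquad e_r^2=40C_0\sum_{j<J}2^j\min\{r,m_j\}\,\sigma_j^2 .$$

Let $\hat S$ be the least non-decreasing concave function on $\{0,\dots,n\}$ with $\hat S_0=0$ and $\hat S_r\ge\tilde S_r-e_r$ for $r\ge1$. Put $\hat a_r=\hat S_r-\hat S_{r-1}$. We answer the two queries with $\hat S_r$ and $N(\hat a)$. Computing $\hat a$ takes polynomial time. As usual, space means the memory kept between updates.

## 4 Skew and Rank–Frequency Curves

If $a^*$ is known exactly there is nothing to estimate, so any model of skew must allow some slack. We call $b\in\mathbb Z^n$ a *neighbor* of $a$ if

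$$a_i^*\le b_i^*\le4a^*_{\lceil i/10\rceil}\quad\text{for all }i.$$

On a log-log plot the two curves differ by a bounded shift.

Fix $z\ge0$ and a constant $\Gamma\ge20^{z+1}$, and let $n\ge\Gamma U$. We call $a$ a *$(z,U)$-Zipf vector* if it has between $U$ and $\Gamma U$ nonzero entries, and for some scale $A$ all of them satisfy

$$Ai^{-z}\le a_i^*\le\Gamma Ai^{-z}.$$

As in [9], the case $z>1$ is called skewed, $1/2<z\le1$ moderate skew, and $z\le1/2$ light skew.

**Related work on skewed streams and norms.** Most analyses under skew concern individual counts [1, 7, 17]. Removing heavy items to improve join and self-join estimates goes back to skimmed sketches [10]. Cohen, Geri and Pagh [8] show that high moments become tractable on Zipf data, through sampling guarantees with an $\varepsilon^{-2}$ dependence. Mathieu and de Rougemont [16] test rank–frequency curves under a notion of closeness similar to our neighbors.

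Błasiok, Braverman, Chestnut, Krauthgamer and Yang [5] characterize the worst-case space for each symmetric norm, up to $\mathrm{poly}(\varepsilon^{-1}\log n)$ factors. Lin, Nguyen and Woodruff [15] estimate top-$r$ moments in $\mathrm{poly}(\varepsilon^{-1}\log n)$ space under a tail condition. These two papers are the closest to ours. Neither determines the exponent of $\varepsilon$, which is what separates regimes I to IV. We know of no earlier formula for the optimal error at a given curve.

Several of our tools are borrowed.

- Subsampled Count sketches are due to Indyk and Woodruff [13], and the signed corrections in Section 5.1 resemble the recursive sketch of Braverman and Ostrovsky [6].
- Telescoping over accuracies is the multilevel Monte Carlo idea [11]. Woodruff, Xie and Zhou [20] recently applied it to Count sketches for worst-case $L_p$ estimation.
- Writing a top-$r$ sum as a minimum over thresholds is standard [19].
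- Our lower bound uses the information method of [4], a large random translation in the spirit of [14], and a strong data processing inequality [2]. That inequality was used for correlation estimation and Gap-Hamming in [12].

**Tail bounds.** Write $x\approx y$ if $x$ and $y$ agree up to a power of $\log n$ and constants depending on $p,z,\Gamma$. Comparing sums with integrals gives the following.

**FACT 4.1.** *Let $a$ be $(z,U)$-Zipf with scale $A$, and let $1\le m\le U/2$. Then $T_m\approx Am^{1/2-z}$ if $z\ge1/2$, and $T_m\approx AU^{1/2-z}$ if $z<1/2$. Also $\|a\|_p^p\approx A^p\max\{1,U^{1-pz}\}$.*

For an arbitrary vector, call rank $r$ *visible* if $\theta_r\le a_r^*$.

**FACT 4.2.** *If $r$ is visible, then $\max_{q\le r}q\theta_q\le D_r$.*

*Proof.* Let $q$ be the largest maximizer. It suffices to show that $q$ is visible, since then $q\theta_q=qd_q\le D_r$. Suppose $q<r$. The sequence $i\theta_i$ is non-decreasing on $[1,k]$, so $q\ge k$. Comparing $q$ with $q+1$ gives

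$$qT_q^2\ge(q+1)\big(T_q^2-(a^*_{q+1})^2\big).$$

Hence $T_q^2\le(q+1)(a_q^*)^2\le qk\,(a_q^*)^2$, which says that $\theta_q\le a_q^*$. □

## 5 Norm Queries

### 5.1 Upper Bounds

Summing the $r$ largest estimates from one Count sketch can accumulate $r$ errors in the same direction, because the selection favors overestimates. In a tower, the errors at each level are multiplied by the fresh random signs of the next level. They therefore cancel, however biased or correlated they were.

**THEOREM 5.1.** *For every $a$ and $k\ge2$, the sketch uses $O(k\log^5n)$ counters, and with probability $1-1/n$ the following hold for all $r$ and all symmetric norms $N$:*

$$S_r-D_r\le\hat S_r\le S_r,\qquad N(a)-\Delta_k(N,a)\le N(\hat a)\le N(a).$$

*Proof.* Fix values $\sigma_j$ satisfying Lemma 3.1. They are independent of the towers, and $\sigma_J=0$ because $m_J\ge n$.

*Good levels.* Call level $j$ of a tower good if $|\tilde a_{ij}-a_i|\le\sigma_j$ for all $i\in I_j$. Put $m'=C_0m_j$. In expectation, $I_j$ contains at most $C_0w$ of the $m'$ largest items. Its other items have expected sum of squares $2^{-j}T_{m'}^2=C_0w\,\sigma(m')^2$. Except with probability $2C_0w/W$, these two quantities are at most $W$ and $W\sigma(m')^2$. Fact 3.1 then gives error at most $\sigma(m')\le\sigma_j$. So all levels are good with probability at least $7/8$.

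*One tower.* Fix $r$ and $t$, and let $R$ be a set of $r$ largest items. For $i\in I_j$ put

$$\delta_{ij}=(|a_i|-t)_+-(y_{ij}-t)_+ .$$

Let $G_j$ be the event that levels $0,\dots,j$ are good. On $G_j$ we have $|a_i|-2\sigma_j\le y_{ij}\le|a_i|$, and so $0\le\delta_{ij}\le\min\{|a_i|,2\sigma_j\}$. In particular $\delta_{iJ}=0$ on $G_J$. On that event, summation by parts gives

$$Z_i(t)-(|a_i|-t)_+=\sum_{j<J:\ i\in I_j}2^j\,\xi_{j+1}(i)\,\delta_{ij}.\tag{5.1}$$

Define

$$X_j=\mathbf 1_{G_j}\,2^j\sum_{i\in R\cap I_j}\xi_{j+1}(i)\,\delta_{ij}.$$

The function $\xi_{j+1}$ is independent of everything else in this expression and of all earlier $X_l$. Hence the $X_j$ are orthogonal, and pairwise independence gives

$$\mathsf E X_j^2\le2^j\sum_{i\le r}\min\{a_i^*,2\sigma_j\}^2 .$$

The last sum is at most $4r\sigma_j^2$. It is also at most $4C_0m_j\sigma_j^2+T^2_{C_0m_j}\le5C_0m_j\sigma_j^2$. Therefore $\mathsf E(\sum_jX_j)^2\le e_r^2/8$. By (5.1) and Chebyshev's inequality, with probability at least $3/4$ the event $G_J$ holds and

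$$\Big|\sum_{i\in R}Z_i(t)-\sum_{i\le r}(a_i^*-t)_+\Big|\le e_r.\tag{5.2}$$

*Medians.* There are $n^{O(1)}$ pairs $(r,t)$. By a Chernoff bound, with probability $1-n^{-2}$, every pair has a majority of towers satisfying $G_J$ and (5.2).

Since each $Z_i(t)$ is non-negative, it follows that $Z(t)\ge S_r-rt-e_r$ for all $t$. At $t=a_r^*$, the event $G_J$ forces $Z_i(t)=0$ for $i\notin R$, so $Z(t)\le S_r-rt+e_r$. Thus $|\tilde S_r-S_r|\le e_r$. The function $r\mapsto S_r$ is concave and non-decreasing, so

$$S_r-2e_r\le\hat S_r\le S_r .$$

*Size of the error.* For each $j$, put $q=\min\{r,m_j\}$. Then $m_j\ge\max\{q,k\}$, and so

$$2^jq\,\sigma_j^2\le qT_{m_j}^2/w\le(k/w)(q\theta_q)^2 .$$

Our choice of $w$ now gives $2e_r\le\max_{q\le r}q\theta_q$.

Given $r$, let $v$ be the largest visible rank not exceeding $r$, or $0$ if there is none. By Fact 4.2,

$$\hat S_r\ge\hat S_v\ge S_v-D_v=S_r-D_r,$$

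where the equality holds because $d_i=a_i^*$ for $v<i\le r$.

*Norms.* A non-negative non-increasing vector is a non-negative combination of indicator vectors of prefixes. So inequalities between prefix sums carry over to inner products with gradients. Let $\hat g$ be a gradient of $N$ at the sorted vector $\hat a$. Then

$$N(\hat a)=\langle\hat g,\hat a\rangle\le\langle\hat g,a^*\rangle\le N(a),\qquad N(\hat a)\ge\langle g,\hat a\rangle\ge\langle g,a^*-d\rangle .\qquad\square$$

### 5.2 Lower Bounds

The algorithm in the next theorem may depend on $N$ and $a$, need not be linear, and is not charged for random bits.

**THEOREM 5.2.** *Let $N$ be a symmetric norm, and let $a\in\mathbb Z^n$ have $U\le n/5$ nonzero entries. Suppose a one-pass algorithm uses $s$ bits, where $1\le s\le k/1440$. Suppose that on each stream whose final vector $b$ is a neighbor of $a$, it returns $N(b)\pm E$ with probability at least $0.9$. Then*

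$$E\ \ge\ \frac{\Delta_k(N,a)}{48\,\Lambda^{3/2}} .$$

We cannot hide a signal by adding noise to $a$, since even a small change to the tail can alter the gradient of $N$ completely. Instead we randomize the signs of $a$, which $N$ ignores. Behind those signs we grow a block of new items, in steps that the algorithm cannot detect.

**The experiment.** Let $\omega$ consist of the algorithm's coins and a uniformly random permutation $\pi$ of the coordinates. Let $Y$ be uniform in $\{0,\dots,Q-1\}^n$, where $Q=400na_1^*$. Given a vector $b$ independent of $(\omega,Y)$, put $X=(Y+b)\bmod Q$. Feed the entries of $\pi X$ to the algorithm in order, record its memory $M$, and then feed $-\pi Y$.

If $b$ is a neighbor of $a$, the final vector is $\pi b$ except with probability $\|b\|_1/Q\le0.01$. The answer is a function of the *view* $V(b)=(\omega,Y,M)$. Let $B$ be any random variable such that $(B,b)$ is independent of $(\omega,Y)$. Measuring information in nats, we have three properties.

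- **(V1)** $I(B;V(b))=I(B;M\mid\omega,Y)\le s$.
- **(V2)** Adding a fixed vector $v$ to $b$, or applying a fixed permutation $\rho$, changes the law of the view by a bijection that does not depend on $b$. The bijections are $Y\mapsto(Y-v)\bmod Q$ and $(\pi,Y)\mapsto(\pi\rho^{-1},\rho Y)$.
- **(V3)** If $v$ is independent of everything else, then $I(B;V(b+v))\le I(B;V(b+v)\mid v)=I(B;V(b))$.

Let $\nu=(\chi_1a_1^*,\dots,\chi_Ua_U^*,0,\dots,0)$, where the $\chi_i$ are independent uniform signs. Call the coordinates beyond $U$ *fresh*.

**LEMMA 5.1.** *For each $m\le U$ there is a rank $j\in(m/2,m]$ such that $\tau=a_j^*$ has the following property. If $B$ consists of independent uniform signs on any $q$ fresh coordinates, then $I(B;V(\nu+\tau B))\le2qs/m$.*

*Proof.* Let $\nu_{\ge j}$ be $\nu$ with its first $j-1$ entries set to zero. By (V1), the chain rule and (V2),

$$s\ge\sum_jI(\chi_j;V(\nu)\mid\chi_{<j})=\sum_jI(\chi_j;V(\nu_{\ge j})).$$

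Choose $j\in(m/2,m]$ whose term is at most $2s/m$.

Now expand $I(B;V(\nu+\tau B))$ by the chain rule. In the term for $B_l$, remove the conditioned signs $B_{<l}$ by (V2). Remove the signs $B_{>l}$ and the first $j$ entries of $\nu$ by (V3). Finally, swap the coordinate of $B_l$ with coordinate $j$ by (V2). What remains is $I(\chi_j;V(\nu_{\ge j}))$. □

Let $h(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|_2$ be the Hellinger distance. It is a metric, it is at least the total variation distance, and its square is at most the Kullback–Leibler divergence.

**LEMMA 5.2.** *Take $m,\tau$ as in Lemma 5.1. On $q$ fresh coordinates let $\eta$ be uniform signs and let $\zeta$ be signs of mean $\beta$, all independent. For any integer-vector-valued function $v$, let $\mathcal P_\beta$ be the law of*

$$\big(\eta,\ V(\nu+v(\eta)+\tau\,\eta\zeta)\big),$$

*where the product $\eta\zeta$ is taken entrywise. Then $h(\mathcal P_\beta,\mathcal P_{-\beta})\le3|\beta|\sqrt{qs/m}$.*

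*Proof.* By (V2), applied for each value of $\eta$, we may assume $v=0$. The vector $B=\eta\zeta$ is uniform and independent of $\zeta$, and $\eta=B\zeta$. Write $V=V(\nu+\tau B)$. The law $\mathcal P_0$ is the product of the two marginals of $\mathcal P_\beta$, so $h(\mathcal P_\beta,\mathcal P_0)^2\le I(\eta;V)$.

For a uniform sign $x$ and any random variable $F$, we have $I(x;F)=\mathsf E\,\psi(\mathsf E[x\mid F])$, where

$$\psi(u)=\sum_{t\ge1}\frac{u^{2t}}{2t(2t-1)} .$$

The series shows that $\psi(\beta u)\le\beta^2\psi(u)$. Using this and then data processing,

$$I(\eta;V)=\sum_lI(\eta_l;V,\eta_{<l})\le\beta^2\sum_lI(B_l;V,\eta_{<l})\le\beta^2\sum_lI(B_l;V,B_{<l})=\beta^2I(B;V).$$

Lemma 5.1 and the triangle inequality through $\mathcal P_0$ finish the proof. □

*Proof of Theorem 5.2.* Assume $\Delta_k(N,a)>0$. Choose $r$ to maximize $rg_rd_r$, and then choose $m>\max\{r,k\}$ to maximize $m(a_m^*)^2$. Both are at most $U$. Since $\sum_{i\le n}1/i\le\Lambda$, we have $\Delta_k(N,a)\le\Lambda rg_rd_r$ and $T^2_{\max(r,k)}\le\Lambda m(a_m^*)^2$. Therefore

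$$\Delta_k(N,a)\le\Lambda^{3/2}\,g_r\min\big\{ra_r^*,\ a_m^*\sqrt{rm/k}\big\}.\tag{5.3}$$

Take $\tau$ from Lemma 5.1, so that $a_m^*\le\tau\le a^*_{\lceil r/2\rceil}$. Put

$$K=4\Big\lfloor\frac m{144s}\Big\rfloor,\qquad P=\Big\lceil a^*_{\lceil r/2\rceil}/\tau\Big\rceil .$$

Then $K\ge40$ and $K\ge m/k$. The bound of Lemma 5.2 is at most $\frac12|\beta|\sqrt{q/K}$.

*The path.* If $r\le K$, let $R=r$. Otherwise let $L=\lceil\sqrt{r/K}\rceil$ and $R=KL^2$. In both cases $r\le R\le4r$, so we can reserve a block of $R$ fresh coordinates.

For $0\le t<P$ and $0\le c\le R$, consider the vector that extends $\nu$ by $c$ block entries of magnitude $2\tau(t+1)$ and $R-c$ of magnitude $2\tau t$. Let $\Phi(tR+c)$ be its norm. This does not depend on signs or positions, and $\Phi$ is non-decreasing.

Every such vector $b$ is a neighbor of $a$. Indeed, we added at most $4r$ entries, each of magnitude at most $2\tau P\le4a^*_{\lceil r/2\rceil}$. So $b_i^*\le\max\{a_i^*,4a^*_{\lceil r/2\rceil}\}$ for $i\le5r$, and $b_i^*\le a^*_{i-4r}$ for $i>5r$. Also $b^*\ge a^*$ in every entry.

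At the end of the path, $b_i^*-a_i^*\ge\tau P$ for $\lceil r/2\rceil\le i\le r$. Hence

$$\Phi(PR)-\Phi(0)\ge\langle g,b^*-a^*\rangle\ge\tfrac12\,rg_r\tau P.\tag{5.4}$$

We will show that

$$\Phi(PR)-\Phi(0)\le24E\max\big\{1,\ P\sqrt{r/K}\big\}.\tag{5.5}$$

*A test.* Suppose two distributions on neighbors give views at Hellinger distance at most $1/2$. Suppose the norm is at most $\Phi_1$ with probability at least $0.9$ under the first, and at least $\Phi_2$ with probability at least $0.9$ under the second. Then $\Phi_2-\Phi_1\le2E$. Otherwise, the event that the answer is at most $\Phi_1+E$ would have probability at least $0.79$ under the first and at most $0.21$ under the second.

*Case $r\le K$.* Apply Lemma 5.2 with $q=r$, $\beta=1$ and $v(\eta)=(2t+1)\tau\eta$. The views of $\nu+2t\tau\eta$ and $\nu+2(t+1)\tau\eta$ are then at distance at most $\frac12\sqrt{r/K}$. Let $\kappa=\lfloor\sqrt{K/r}\rfloor$. By the triangle inequality and the test, raising $t$ by at most $\kappa$ raises $\Phi(tR)$ by at most $2E$. The total increase is at most $2E\lceil P/\kappa\rceil$, which gives (5.5).

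*Case $r>K$.* Fix $t$ and write $f(c)=\Phi(tR+c)$. Take integers $l\in[1,L]$ and $c\in[q/2,R-q/2]$, where $q=Kl^2$. Fix $c-q/2$ block entries at $2\tau(t+1)$ and $R-c-q/2$ at $2\tau t$. Give the other $q$ entries the values $(2t+1)\tau\eta_i+\tau\eta_i\zeta_i$.

By Lemma 5.2, the views for $\beta=-1/l$ and $\beta=1/l$ are at distance at most $1/2$. The number of entries at the higher magnitude has mean $c-Kl/2$ in the first case and $c+Kl/2$ in the second. Its variance is at most $q/4$, so it is within $Kl/4$ of its mean except with probability $4/K\le0.1$. The test gives

$$f(c+Kl/4)-f(c-Kl/4)\le2E.$$

When $l=1$ this number is deterministic, so we also get $f(K)-f(0)\le2E$ and $f(R)-f(R-K)\le2E$.

For $1\le l<L$, the interval $[Kl^2/2,\ K(l+1)^2/2]$ consists of admissible centers for $l$ and has length at most $3Kl/2$. Three windows of the form $[c-Kl/4,\ c+Kl/4]$ cover it, and three more cover its reflection about $R/2$. With the two end windows, at most $6L$ windows cover $[0,R]$. Thus $f(R)-f(0)\le12LE\le24E\sqrt{r/K}$. Summing over $t$ gives (5.5).

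Finally, (5.4) and (5.5) give

$$E\ge\frac{g_r}{48}\min\big\{r\tau P,\ \tau\sqrt{rK}\big\}\ge\frac{g_r}{48}\min\big\{ra_r^*,\ a_m^*\sqrt{rm/k}\big\},$$

and (5.3) completes the proof. □

### 5.3 Example applications

**Norms as accurate as point queries.** Suppose $N(x)\le\|x\|_2$ for all $x$. Then $\|g\|_2\le1$, so

$$\Delta_k(N,a)\le\|d\|_2\le T_k\sqrt{\Lambda/k}.$$

Up to logarithms, every such norm is estimated as accurately as Fact 3.1 estimates a single count.

**Top-$r$ sums.** For $i\le r$ we have $T_i\le T_r+\sqrt{a_i^*S_r}\le T_r+S_r/\sqrt i$. Therefore

$$D_r\le(2\sqrt r\,T_r+\Lambda S_r)/\sqrt k .$$

Under the condition $(a_r^*)^2\ge(\varepsilon/\log n)^cT_r^2/r$ of [15], with $c\ge0$ constant, relative error $\varepsilon$ takes $\tilde O(\varepsilon^{-c-2})$ bits. The algorithm of [15] uses $(\varepsilon^{-1}\log n)^{c+9}$ buckets, and the authors remark that this exponent can be lowered by three.

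**Arbitrary streams.** The parameter $\mathrm{mmc}(N)$ of [5] is the largest ratio, over $m\le n$, of the maximum of $N$ to its median on the unit sphere of $\mathbb R^m$. Let $\phi(m)$ be the norm of a vector of $m$ ones. By [5, Lemma 3.12], that median is $O(\sqrt{\log n})\,\phi(m)/\sqrt m$. So for $i\le m$,

$$\frac{\phi(i)}{\sqrt i}\le\mu\,\frac{\phi(m)}{\sqrt m},\qquad\text{where }\mu=O(\mathrm{mmc}(N)\sqrt{\log n}).$$

Since $a_m^*\le N(a)/\phi(m)$, we get $T_i\le\mu N(a)\sqrt{i\Lambda}/\phi(i)$. Also $g_i\le\phi(i)/i$. Thus $\Delta_k(N,a)\le\mu\Lambda^{3/2}N(a)/\sqrt k$. This improves the space bound $\mathrm{mmc}(N)^2\,\mathrm{poly}(\varepsilon^{-1}\log n)$ of [5] to $\tilde O(\mathrm{mmc}(N)^2/\varepsilon^2)$.

## 6 $L_p$ Estimation on Zipf Streams

**THEOREM 6.1.** *Fix $1\le p<\infty$, $z\ge0$ and $\Gamma\ge20^{z+1}$. There are constants $c,C>0$ such that the following holds whenever $n\ge\Gamma U$ and $U^{-c}\le\varepsilon\le\log^{-C}n$. The one-pass space needed to estimate $\|a\|_p$ within a factor $1\pm\varepsilon$, with probability $0.9$, on all streams ending in a $(z,U)$-Zipf vector is given by Table 1, up to powers of $\log n$. For $p>1$ this remains true if all counts are non-negative at all times.*

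We compute $\rho(k)=\Delta_k(L_p,a)/\|a\|_p$ for $2\le k\le U/2$, uniformly over Zipf vectors. Theorem 5.1 then gives the upper bounds.

For the lower bounds we apply Theorem 5.2, with $k=1440s$, to the vector

$$a_i=\lceil(U/i)^z\rceil\qquad(i\le U).\tag{6.1}$$

Its neighbors have norm $O(\|a\|_p)$, and they are $(z,U)$-Zipf with scale $A=U^z$. (Beyond rank $U$, the inequality $b_i^*\ge Ai^{-z}$ holds because nonzero integers are at least 1.)

Since $\rho$ is scale invariant, we calculate with $A=1$. The sequence $g_id_i$ is non-increasing, so its sum is within a factor $\Lambda$ of $\max_iig_id_i$. Restricting to $i\le U/2$ changes this maximum by at most a constant factor. Fact 4.1 therefore gives

$$\rho(k)\approx\frac{\max_{i\le U/2}F(i)}{\max\{1,U^{1-pz}\}},\qquad\text{where }F(i)=i^{1-(p-1)z}d_i .$$

Put $\gamma=\frac12-(p-1)z$.

### 6.1 Skewed Data and Moderate Skew

Let $z\ge1/2$. Fact 4.1 gives $d_i\approx k^{-z}i^{-1/2}$ for $i\le k$, and $d_i\approx k^{-1/2}i^{-z}$ for $k\le i\le U/2$. Hence

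$$F(i)\approx\begin{cases}k^{-z}\,i^{\gamma}&i\le k,\\ k^{-1/2}\,i^{1-pz}&i\ge k.\end{cases}$$

- In regime I both pieces are non-decreasing. The last ranks dominate, and $\rho(k)\approx k^{-1/2}$.
- In regime II the maximum is at rank $k$, and $\rho(k)\approx k^{1/2-pz}$.
- In regime III both pieces decrease. The largest item dominates, and $\rho(k)\approx k^{-z}$.

### 6.2 Light Skew

Let $z<1/2$ and $\lambda=U^{1/2-z}/\sqrt k$. Now $d_i\approx\min\{i^{-z},\lambda i^{-1/2}\}$, so

$$F(i)\approx\min\{i^{1-pz},\ \lambda i^\gamma\}.$$

- In regime I both terms are non-decreasing, and again $\rho(k)\approx k^{-1/2}$.
- In regime IV the first term increases and the second decreases. They cross at rank $Uk^{-1/(1-2z)}$. So $\rho(k)\approx k^{-(1-pz)/(1-2z)}$ for $k\le U^{1-2z}$.
- In regime V both terms are non-increasing, and $\rho(k)\approx\min\{1,\lambda\}$.

In regime IV the error comes from the largest items, which are too small to stand out from the tail.

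Solving $\rho(k)\approx\varepsilon$ in each case gives Table 1. For $c$ small and $C$ large, the solutions lie in the stated ranges of $k$, even after multiplication by the logarithmic factors. Taking $C$ large also ensures that the minimum in regime V is $\lambda$. This proves Theorem 6.1 for signed counts.

### 6.3 Non-negative Counts and Summary

Let $p>1$ and take $a$ from (6.1). We run the experiment of Section 5.2 in dimension $5U$, using two stream coordinates for each of its coordinates.

First feed $(\pi X,\ Q\mathbf 1-\pi X)$ and record $M$. Properties (V1)–(V3) hold as before, and hence so do both lemmas. Choose $r,m,\tau,P,R$ as in Theorem 5.2, and put $H=2\tau P$. Let $u$ equal $a$ on the first $U$ coordinates, $H$ on the block, and zero elsewhere. Now feed

$$\big(\pi(u-Y),\ \pi(u+Y)-Q\mathbf 1\big).$$

The answer is still a function of the view. Unless $Y+b$ wraps around modulo $Q$, all counts stay non-negative, and the final vector is a permutation of $(u+b,\ u-b)$.

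The nonzero entries of this vector are the numbers $2a_i$, together with at most $8r$ entries of size at most $8a_{\lceil r/2\rceil}$. Its $i$th largest entry therefore lies between $a_i$ and $8a_{\lceil i/18\rceil}$. So it is $(z,U)$-Zipf, with norm $O(\|a\|_p)$.

Redefine $\Phi$ as the $L_p$ norm of this vector. It depends only on the magnitudes of the block entries of $b$. It is non-decreasing, because $(H+x)^p+(H-x)^p$ increases on $[0,H]$. Thus (5.5) holds with the same proof. Moreover $\Phi(PR)^p-\Phi(0)^p=(2^p-2)RH^p$, and so

$$\Phi(PR)-\Phi(0)=\Omega\big(rH^p/\|a\|_p^{p-1}\big)=\Omega(rg_r\tau P).$$

This replaces (5.4) up to a constant, and completes the proof of Theorem 6.1. □

For the $L_2$ norm, the results compare with [9] as follows.

| Value of $z$ | $z\le\frac12$ | $\frac12<z\le1$ | $z>1$ |
|---|---|---|---|
| Counters used in [9] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-4/(1+2z)})$ | $O(\varepsilon^{-2/(1+z)})$ |
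| Optimal one-pass space | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-1/z})$ | $\tilde\Theta(\varepsilon^{-1/z})$ |

The restriction to one pass matters. For $z>1/2$, a first pass can select the $k$ items with the largest Count sketch estimates. Every other count is then $O(Ak^{-z})$, so the unselected items have sum of squares $O(A^2k^{1-2z})$. A second pass counts the selected items exactly, and estimates the rest to relative error $k^{-1/2}$ with $O(k)$ counters [3]. This takes space $\tilde O(\varepsilon^{-2/(4z-1)})$, which is polynomially below the one-pass optimum.

## 7 Conclusions

Up to logarithmic factors, the one-pass error achievable for a symmetric norm near a given rank–frequency curve is the inner product of two sequences. One is the gradient of the norm. The other is the resolution, which depends only on the curve and the space. On Zipf streams, the regimes of Table 1 correspond to the different ranks that can dominate this inner product.

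We have not tried to optimize the logarithmic factors, and we make no claim about practical performance. Our lower bounds use deletions, and for general norms they use negative counts. Some such assumption is necessary, since the $L_1$ norm of a non-negative vector needs only one counter. The corresponding formulas for insertion-only streams and for several passes are not determined here.
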